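# Minimax Inference on a Large Bayesian Game with Small Hindsight Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojevnikov and Song (2023) base inference from one play of a large Bayesian game on hindsight regrets, which are of order $d^{-1/2}$ when each player has about $d$ neighbors. We ask how much precision a regret of this size must cost. There are $n$ players, payoffs are Lipschitz in the fraction of neighbors who act, shock distributions are analytic, and equilibrium selection is unrestricted. Suppose that $d$ grows faster than every power of $\ln n$ and more slowly than every power of $n$. Under correct beliefs, the minimax rate of inference on the payoff parameters is
$$\exp\{-(1+o(1))\sqrt{\ln d\cdot\ln n}\}.$$
This is smaller than every power of the regret, yet larger than every power of $1/n$. If payoffs have $s$ bounded derivatives, the exponent is multiplied by $\sqrt s$. We also show that exact agreement with the truth on high-probability events forces correct beliefs about neighbors, and that a relative tolerance $\kappa$ adds a term of order $\kappa/\sqrt d$.

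## 1. Introduction

A researcher who observes a Bayesian game once sees the players' actions, but not the expectations behind them. In a large game, realized actions are a good proxy for these expectations, since few players would gain much by revising their choices after the fact (Kalai, 2004; Deb and Kalai, 2015). Kojevnikov and Song (2023), henceforth KS, turn this into a method of inference. They bound each player's gain by his *hindsight regret* and move his decision threshold by that amount. The resulting moment inequalities hold for general payoffs and at every equilibrium, but have slack of order $d^{-1/2}$ when neighborhoods have size $d$.

This paper asks how much of that slack is unavoidable. We answer the question for payoffs that depend, possibly nonlinearly, on the number of neighbors who act. The answer has two parts.

First, only errors in beliefs justify slack proportional to the regret. The main text of KS requires subjective and objective probabilities to agree on events of high subjective probability. With continuous shocks, this already implies correct beliefs about neighbors. Their appendix allows a relative discrepancy $\kappa$, and we show that its cost is of exact order $\kappa/\sqrt d$.

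Second, not knowing the equilibrium has a separate cost. For payoffs with $s$ bounded derivatives it is
$$\exp\{-(1+o(1))\sqrt{s\ln d\cdot\ln n}\}.$$
We construct a confidence region that attains this rate on every network with comparable neighborhood sizes. We also show that the constant in the exponent cannot be improved. In particular, no finite degree of smoothness permits a polynomial rate in $n$. This last conclusion holds even with logistic shocks.

Estimators for a single network game commonly impose a contraction condition that makes the equilibrium unique. See Lee, Li and Lin (2014), Xu (2018) and, recently, Qi (2026). Menzel (2016) allows arbitrary selection in aggregate games and expands around their many-player limit. Volpe (2026) treats realized average actions as mismeasured expectations. He obtains instruments by splitting groups at random, in a model with linear interactions and many networks. Here every player may have his own neighborhood and nonlinear payoff. Substituting realized actions for expectations then leaves a bias of order $1/d$, and our rate is smaller than any fixed power of $1/d$.

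Our methods borrow from statistics. Rates between logarithmic and polynomial are familiar in the deconvolution of analytic functions (Lacour, 2006; Butucea and Taupin, 2008). Unbiased estimation of a function of a normal mean was studied by Stefanski (1989). In those problems the noise distribution is known. Here it depends on the unknown choice probability of every neighbor, each of whom acts once. We remove these unknowns by using the neighbors' own best responses, recursively. Polynomial approximation around a pilot estimate appears in Han, Jiao and Weissman (2018). The lower bound uses mixtures with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), with the added requirement that they be supported on exact equilibria.

Section 2 presents the model, the procedure and the results. Section 3 concludes, and the Appendix contains the proofs.

## 2. A Large Bayesian Game with Nonlinear Payoffs

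### 2.1. The Setup

We use the game of KS and condition on the covariates, which are absorbed into the subscript $i$. Each player $i\in N$, where $|N|=n$, privately observes a real shock $\eta_i$ and chooses $Y_i\in\{0,1\}$. His strategic neighborhood $N(i)\subset N\setminus\{i\}$ has size $n(i)$. His gain from choosing 1 rather than 0 is
$$h_{i,\theta_0}(\Sigma_i)+\eta_i,\qquad \Sigma_i=\sum_{j\in N(i)}Y_j,$$
where $\theta_0$ belongs to a subset $\Theta$ of a Euclidean space. Let $F_i$ be the distribution function of $-\eta_i$ under the objective probability $\mathsf P$, and write $\Delta h(u)=h(u+1)-h(u)$.

Fix an integer $s\ge1$ and a constant $L$. Throughout, $d=d_n$ is an integer such that
$$\frac{\ln d}{\ln\ln n}\to\infty\quad\text{and}\quad\frac{\ln d}{\ln n}\to0.\tag{1}$$

**Assumption 2.1 (Network and Payoffs).** For all $i\in N$ and $\theta,\theta'\in\Theta$:

(i) $d\le n(i)\le Ld$, and $i$ belongs to at most $Ld$ neighborhoods.

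(ii) On $\{0,\dots,n(i)\}$, we have $|h_{i,\theta}|\le1$, $|\Delta^lh_{i,\theta}|\le Ld^{-l}$ for $1\le l\le s$, and $|h_{i,\theta}-h_{i,\theta'}|\le L\|\theta-\theta'\|$.

(iii) $F_i$ is continuous and maps $[-1,1]$ into $[1/L,1-1/L]$. Its restriction to $[-1,1]$ extends holomorphically to the complex $1/L$-neighborhood of that interval, where it is bounded by $L$.

The $\rho$-hindsight regret of KS equals $\max|\Delta h_{i,\theta_0}|\sqrt{n(i)\ln(1/\rho)/2}$. For $s=1$, the bound on differences therefore says exactly that the regret is $O(d^{-1/2})$. Condition (iii) covers normal and logistic shocks. Since $L$ is arbitrary, the game may have many equilibria.

Player $i$ computes expectations under a subjective probability $\mathsf Q_i$. Following KS, let $\delta_i(\rho)$ be the supremum of $|\mathsf Q_i(B)-\mathsf P(B)|$ over events $B$ that are determined by $(\eta_j)_{j\in N(i)}$ and satisfy $\mathsf Q_i(B)\ge1-\rho$. Fix $\rho\in(0,1)$ and $\bar\kappa<(1-\rho)/\rho$. The tolerance $\kappa\in[0,\bar\kappa]$ is known and may depend on $n$.

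**Assumption 2.2 (Beliefs and Equilibrium).** The shocks are independent under $\mathsf P$ and under each $\mathsf Q_i$. For each $i$, $\mathsf P\ll\mathsf Q_i$ and $\delta_i(\rho)\le\kappa\rho$. The observed actions come from one pure strategy Bayesian equilibrium.

Define
$$p_i=\mathsf P(Y_i=1)\quad\text{and}\quad f_i(\theta)=F_i\big(\mathsf E_{\mathsf P}\,h_{i,\theta}(\Sigma_i)\big).$$
The researcher has a set $S\subset N$ with $|S|\ge n/(Ld)$ and nonrandom instrument vectors $g_i$, $i\in S$, with $\|g_i\|\le1$. Taking $S=N$ is allowed. A smaller set suits a parameter that concerns only some of the players.

**Assumption 2.3 (Relevant Instruments).** For all $\theta\in\Theta$,
$$\Big\|\frac1{|S|}\sum_{i\in S}g_i\big(f_i(\theta)-f_i(\theta_0)\big)\Big\|\ge\frac{\|\theta-\theta_0\|}{L}.$$

The network, the functions $h_{i,\theta}$ and $F_i$, and the instruments form the *design*, which the researcher knows. The parameter $\theta_0$, the beliefs and the equilibrium form the unknown *state*. Constants $c,C,C_0$ depend only on $s,L,\rho,\bar\kappa$ and the number $\varepsilon$ below. Inequalities are asserted for large $n$, uniformly in designs and states.

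### 2.2. What the Belief Assumption Permits

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, the laws of $(\eta_j)_{j\in N(i)}$ under $\mathsf P$ and $\mathsf Q_i$ are within $2\kappa$ in total variation. Moreover, $p_i\in[1/L,1-1/L]$ and*
$$|p_i-f_i(\theta_0)|\le C_0\kappa/\sqrt d.$$

The main text of KS takes $\kappa=0$. In that case every player holds rational expectations about his neighbors' actions.

### 2.3. Minimax Inference

#### 2.3.1. The Rate

Let $\ell_n=\sqrt{s\ln d\cdot\ln n}$. Like KS, we judge a confidence region by its false coverage probabilities.

**Theorem 2.1.** *For every $\varepsilon\in(0,1/50)$ there is a randomized confidence region $CS$ with the following properties.*

*(i) $\mathsf P(\theta_0\in CS)\to1$, uniformly under Assumptions 2.1 and 2.2.*

*(ii) $\mathsf P(\theta\in CS)\to0$, uniformly under Assumptions 2.1–2.3 and over all $\theta$ such that*
$$\|\theta-\theta_0\|\ge C\kappa/\sqrt d+e^{-(1-9\varepsilon)\ell_n}.$$

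**Theorem 2.2.** *Let $L$ be large enough, depending only on $s$, and let $\varepsilon,\alpha\in(0,1)$. In each case below there is a sequence of designs satisfying Assumption 2.1, and Assumption 2.3 in every state, with the following property. Every possibly randomized confidence region with uniform asymptotic coverage $1-\alpha$ under Assumption 2.2 satisfies*
$$\liminf_{n\to\infty}\ \sup_{\text{states}}\ \sup_{\theta:\,|\theta-\theta_0|\ge\gamma_n}\mathsf P(\theta\in CS)\ge1-\alpha.$$

*(i) $\gamma_n=e^{-(1+\varepsilon)\ell_n}$, and the shocks have a common unimodal density.*

*(ii) $\gamma_n=e^{-(2+\varepsilon)\ell_n}$, and the shocks are standard logistic.*

*(iii) $\gamma_n=\kappa\rho/(2\sqrt d)$, and the shocks are standard logistic.*

*Cases (i) and (ii) use only states with correct beliefs.*

Theorem 2.1 and cases (i) and (iii) show that the minimax rate is, up to constant factors,
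$$\frac{\kappa}{\sqrt d}+\exp\Big\{-(1+o(1))\sqrt{s\ln d\cdot\ln n}\Big\}.\tag{2}$$
In the designs of cases (i) and (ii), a researcher who was told the neighbors' equilibrium strategies could attain the rate $|S|^{-1/2}=n^{-1/2+o(1)}$. The second term of (2) is thus due to unknown equilibrium selection.

Here is an informal explanation of its form. Measure $\mathsf E\Sigma_i$ in standard deviations of $\Sigma_i$. The expected payoff is then roughly a Gaussian smoothing of $h_{i,\theta}$, and at imaginary height $\mu$ its rough part has size $d^{-s/2}e^{\mu^2/2}$. The choice probability is therefore analytic up to height $\mu\approx\sqrt{s\ln d}$. Undoing the noise in $\Sigma_i$ up to frequency $K$ multiplies variances by $e^{K^2}$, so the data allow $K\approx\sqrt{\ln n}$. The omitted frequencies contribute $e^{-\mu K}$.

#### 2.3.2. Constructing the Confidence Region

Set
$$b=d^{-\varepsilon},\qquad \mu^2=(1-8\varepsilon)s\ln d,\qquad K^2=(1-\varepsilon)\ln n.$$
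Fix a candidate $\theta$, which we often suppress in the notation.

*A. A Pilot Estimate.* Place each player in a set $H$ independently with probability $d^{-3/4}$. Let $\hat u_i\in\{0,\dots,n(i)\}$ be nearest to $d^{3/4}\sum_{j\in N(i)\cap H}Y_j$, and put
$$q_i=F_i(h_{i,\theta}(\hat u_i)).$$
Let $\mathcal F$ be generated by $H$ and $(Y_j)_{j\in H}$. Given $\mathcal F$, the remaining actions are independent with means $p_j$. The unknown is now $x^*=p-q$.

*B. Expanding the Best Responses.* For $\xi\in\mathbb R^N$, define the norm
$$\|\xi\|_*=\max\Big\{\Big(\sum_jq_j(1-q_j)\xi_j^2\Big)^{1/2},\ d^{1/4}\max_j|\xi_j|,\ \sum_{j\in H}|\xi_j|\Big\}.$$
A smooth function $\Gamma:\mathbb R^N\to\mathbb C$ has *bandwidth* $\xi\ge0$ if $|\partial^\alpha\Gamma|\le\xi^\alpha$ everywhere for every multi-index $\alpha$. In particular, $|\Gamma|\le1$.

A *term* is an expression $c\,x^\beta\Gamma(x)$, where $c\in\mathbb C$ and $\Gamma$ has a specified bandwidth $\xi$. Its *weight* is
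$$|c|\,b^{|\beta|}e^{\mu\|\xi\|_*}.$$
It *involves* the players $j$ with $\beta_j+\xi_j>0$. An *expansion* is a countable sum of terms, and its weight is the sum of their weights. An expansion is bounded by its weight on $[-b,b]^N$. Bandwidths add under multiplication, by Leibniz's rule, so weights are submultiplicative.

Lemma B.1 constructs from the pilot an expansion $\Phi_i$ of weight at most $b^2$ such that $q_i+\Phi_i(x^*)$ approximates $f_i(\theta)$.

*C. Eliminating the Unknown Probabilities.* Define
$$\mathcal M\Gamma(x)=\sum_{B\subset N\setminus H}\partial_B\Gamma(0)\prod_{j\in B}x_j,$$
where $\partial_B$ differentiates once in each coordinate of $B$. This polynomial is multilinear and free of the coordinates in $H$. Hence
$$\mathsf E[\mathcal M\Gamma(Y-q)\mid\mathcal F]=\mathcal M\Gamma(x^*).\tag{3}$$
Start from $R_0=\Phi_i$. Obtain $R_{t+1}$ by treating each term $c\,x^\beta\Gamma$ of $R_t$ as follows.

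1. If $\beta\ne0$, replace one factor $x_j$ by $\Phi_j$, taking the first such $j$. This uses the best response of player $j$.
2. If $\beta=0$ and $\|\xi\|_*>K$, discard the term.
3. Otherwise, record $c\mathcal M\Gamma$ and keep $c(\Gamma-\mathcal M\Gamma)$, expanded as in Lemma B.2.

Stop after $t_n=\lceil2\mu K/\ln(1/b)\rceil$ rounds. Let $\psi_i$ be $q_i$ plus the real part of the sum of the recorded polynomials, evaluated at $Y-q$.

The construction requires that $|N(j)\cap H|\le2Ld^{1/4}$ and $\hat u_j/n(j)\in[1/(2L),1-1/(2L)]$ for all $j$. If this observable condition fails, set $\psi_i=0$.

*D. Inverting the Tests.* Let
$$T_0(\theta)=\Big\|\frac1{|S|}\sum_{i\in S}g_i(Y_i-q_i)\Big\|\quad\text{and}\quad T_1(\theta)=\Big\|\frac1{|S|}\sum_{i\in S}g_i(Y_i-\psi_i)\Big\|.$$
The first statistic removes distant parameter values, and the second separates nearby ones. The confidence region is
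$$CS=\big\{\theta\in\Theta:\ T_0(\theta)\le b^2,\ \ T_1(\theta)\le2C_0\kappa/\sqrt d+2e^{-\mu K}\big\}.$$

### 2.4. Extension to General Payoff Functions

KS also allow payoffs that depend on which neighbors act. We do not determine the minimax rate for that class. However, a simple weighting reduces the slack from the regret to its cube. The weight is the one that turns Newton's method into Halley's.

**Proposition 2.2.** *Let the gain of player $i$ be $v_i(Y_{N(i)})+\eta_i$, where $|v_i|\le1$. Let $V_j$ be the largest change in $v_i$ that player $j$ can cause. Suppose that the shocks are continuously distributed, that $F_i$ is $C^4$ with $F_i'>0$ on $[-1,1]$, and that Assumption 2.2 holds with $\kappa=0$. Then*
$$\left|\mathsf E_{\mathsf P}\,\frac{Y_i-F_i(v_i(Y_{N(i)}))}{\sqrt{F_i'(v_i(Y_{N(i)}))}}\right|\le C_{F_i}\Big(\sum_{j\in N(i)}V_j^2\Big)^{3/2},$$
*where $C_{F_i}$ depends only on $F_i$.*

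## 3. Conclusion

The hindsight regret is the right scale for the cost of incorrect beliefs. The cost of an unknown equilibrium is far smaller, although it rules out polynomial rates over every finite smoothness class.

The results have three limitations. First, the sharp constant is for the class of shock distributions in Assumption 2.1. For logistic shocks alone, we place it between 1 and 2. Second, the least favorable designs vary with $n$, and their parameter enters the payoffs of about $n/d$ players. A parameter that affects a fixed fraction of the players may admit a faster rate. Third, the procedure is built to attain the asymptotic rate. We make no claim about its computational cost or its behavior in moderate samples.

## Appendix

We write $\mathrm i=\sqrt{-1}$. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$. By (1), every positive power of $d$ dominates every power of $\ln n$, and $e^{-cd^{a}}$ is negligible for each $a>0$.

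### A. Proofs of the Propositions

**Proof of Proposition 2.1.** Take a Borel set $B$ of values of $(\eta_j)_{j\in N(i)}$. Remove from it the countably many atoms of the subjective law, which form a $\mathsf P$-null set. The rest splits into at most $\lceil1/\rho\rceil\le2/\rho$ sets of subjective probability at most $\rho$. Applying Assumption 2.2 to their complements gives $\mathsf P(B)\le\mathsf Q_i(B)+2\kappa$. This proves the first claim.

Write $h=h_{i,\theta_0}(\Sigma_i)$. By independence, $\mathsf P\ll\mathsf Q_i$ and the continuity of $F_i$, best responses give $p_i=F_i(\mathsf E_{\mathsf Q_i}h)$. It remains to show that $|\mathsf E_{\mathsf Q_i}h-\mathsf E_{\mathsf P}h|\le C\kappa/\sqrt d$.

For $\kappa>1/10$ we argue as KS do. By McDiarmid's inequality, $h$ is within $C/\sqrt d$ of $\mathsf E_{\mathsf Q_i}h$ with $\mathsf Q_i$-probability at least $1-\rho$. This event has $\mathsf P$-probability at least $1-(1+\bar\kappa)\rho>0$. McDiarmid's inequality under $\mathsf P$ then gives the bound.

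For $\kappa\le1/10$ we use an inequality of Kontorovich (2024), for which we include a short proof. Let $p_j'=\mathsf Q_i(Y_j=1)$ and $a^2=\sum_{j\in N(i)}(p_j-p_j')^2$, and suppose $a>0$. Put $\zeta_j=(p_j-p_j')/\max(a,a^2)$ and
$$\varphi=\operatorname{Im}\prod_{j\in N(i)}\big(1+\mathrm i\zeta_j(Y_j-p_j')\big).$$
Then $|\varphi|\le\sqrt e$ and $\mathsf E_{\mathsf Q_i}\varphi=0$.

The numbers $\zeta_j(p_j-p_j')$ are nonnegative and sum to $a\wedge1$. So the $\mathsf P$-mean of the product has modulus at least 1 and argument in $[\pi(a\wedge1)/4,1]$. Therefore
$$(a\wedge1)/\sqrt2\le\mathsf E_{\mathsf P}\varphi\le4\sqrt e\,\kappa,$$
which gives $a\le10\kappa$. Finally,
$$|\mathsf E_{\mathsf Q_i}h-\mathsf E_{\mathsf P}h|\le\frac Ld\sum_{j\in N(i)}|p_j-p_j'|\le\frac{L^{3/2}a}{\sqrt d}.\qquad∎$$

**Proof of Proposition 2.2.** The first paragraph of the preceding proof shows that beliefs about neighbors are correct. Let $\bar v=\mathsf E_{\mathsf P}v_i$ and
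$$\varphi(v)=\frac{F_i(\bar v)-F_i(v)}{\sqrt{F_i'(v)}}.$$
By independence, the expectation to be bounded is $\mathsf E_{\mathsf P}\varphi(v_i)$. Direct calculation gives $\varphi(\bar v)=\varphi''(\bar v)=0$, and the linear Taylor term has mean zero. Hence $|\mathsf E_{\mathsf P}\varphi(v_i)|\le C_{F_i}\mathsf E_{\mathsf P}|v_i-\bar v|^3$. Integrating McDiarmid's inequality completes the proof. ∎

### B. Proof of Theorem 2.1

Let $\mathcal G\in\mathcal F$ be the event that, for all $i$,
$$|N(i)\cap H|\le2Ld^{1/4}\quad\text{and}\quad|\hat u_i-\mathsf E\Sigma_i|\le db^4.$$
Chernoff's bound gives $\mathsf P(\mathcal G^c)\le Cn\exp(-cd^{1/4-8\varepsilon})\to0$. The observable condition in Step C holds on $\mathcal G$. By Assumption 2.1 and $\operatorname{Var}\Sigma_i\le Ld$, we also have on $\mathcal G$
$$|q_i-f_i(\theta)|\le C(b^4+d^{-1/2})\le Cb^4.\tag{4}$$

Put $r_i=p_i-f_i(\theta)$ and $\bar r=\max_i|r_i|$. Lemmas B.1–B.3 assume that $\mathcal G$ occurs and that $\bar r\le b/2$. Then $x^*\in[-b,b]^N$ by (4).

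**Lemma B.1.** *There is an expansion $\Phi_i$, determined by the design, $\theta$ and the pilot, that involves only $N(i)$, has weight at most $b^2$, and satisfies*
$$|f_i(\theta)-q_i-\Phi_i(x^*)|\le1/n.$$

*Proof.* We drop the subscripts of $h$ and $\hat u$. Sums and products over $j$ run over $N(i)$.

*Step 1: Localization.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Let
$$w(u)=(h(u)-h(\hat u))\,\chi_0\Big(\frac{u-\hat u}{db^4}\Big).$$
Its support lies at distance at least $cd$ from $0$ and $n(i)$, and we extend it by zero to $\mathbb Z$. Assumption 2.1(ii) and the discrete Leibniz rule give
$$|w|\le Cb^4\quad\text{and}\quad|\Delta^sw|\le Cd^{-s}b^{4-4s}.\tag{5}$$

Put $\hat w(\omega)=\sum_uw(u)e^{-\mathrm i\omega u}$ and $\phi_p(\omega)=\prod_j(1+p_j(e^{\mathrm i\omega}-1))$. By Hoeffding's inequality, $\mathsf Eh(\Sigma_i)-h(\hat u)$ differs negligibly from
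$$\sum_uw(u)\mathsf P(\Sigma_i=u)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat w(\omega)\phi_p(\omega)\,d\omega.$$

Let $\sigma^2=\sum_jq_j(1-q_j)$, so that $cd\le\sigma^2\le Cd$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to 1. We have $|\hat w|\le Cd$ and $|\phi_p(\omega)|\le e^{-cd\omega^2}$ on $[-\pi,\pi]$. Inserting the factor $\sum_{|l|\le\ln n}\chi(\sigma\omega-l)$ therefore changes the integral negligibly.

*Step 2: Expansion.* Let $\Omega=(\ln n+2)/\sigma$ and $X=\sum_jx_j$. For complex $|\omega|\le\Omega$,
$$\phi_{q+x}(\omega)=\phi_q(\omega)e^{\mathrm i\omega X}\prod_j(1+x_jz_j)e^{-\mathrm i\omega x_j},$$
where
$$z_j=\frac{e^{\mathrm i\omega}-1}{1+q_j(e^{\mathrm i\omega}-1)}=\mathrm i\omega+O(\Omega^2).$$
Write the last product as $\sum_\beta c_\beta(\omega)x^\beta$, and let $\bar c_\beta=\sup_{|\omega|\le\Omega}|c_\beta(\omega)|$. Expanding each factor shows that
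$$\sum_\beta\bar c_\beta b^{|\beta|}\le(1+Cb\Omega^2)^{Ld}\le2.\tag{6}$$
The truncated integral is thus $U(x^*)$, where
$$U(x)=\sum_{|l|\le\ln n}\sum_\beta x^\beta G_{l,\beta}(X),$$
$$G_{l,\beta}(X)=\frac1{2\pi}\int\hat w(\omega)\chi(\sigma\omega-l)c_\beta(\omega)\phi_q(\omega)e^{\mathrm i\omega X}d\omega.$$

*Step 3: Weights.* Let $M$ be a $C^2$ function supported in an interval of length 2. Its inverse Fourier transform satisfies $|\check M(t)|\le C\|M\|_{C^2}/(1+t^2)$. Hence, for any finitely supported sequence $v$ and any real $X$,
$$\Big|\frac1{2\pi}\int\hat v(\omega)M(\sigma\omega)e^{\mathrm i\omega X}d\omega\Big|=\Big|\sum_u\frac{v(u)}{\sigma}\check M\Big(\frac{X-u}{\sigma}\Big)\Big|\le C\|v\|_\infty\|M\|_{C^2}.\tag{7}$$
On the complex disc $|\sigma\omega-l|\le2$,
$$\big|\phi_q(\omega)e^{-\mathrm i\omega\sum_jq_j}\big|=\big|e^{-\sigma^2\omega^2/2+O(d\Omega^3)}\big|\le Ce^{-l^2/2+2|l|}.$$
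The phase removed here only shifts $X$. Cauchy's estimates turn bounds on this disc into $C^2$ bounds, in the variable $\sigma\omega$, on $[l-1,l+1]$.

For $|l|\le2$, apply (7) with $v=w$. For $|l|\ge3$, write $\hat w=\widehat{\Delta^sw}/(e^{\mathrm i\omega}-1)^s$ and apply (7) with $v=\Delta^sw$, noting that $|e^{\mathrm i\omega}-1|^{-s}\le Cd^{s/2}$ on the disc. By (5),
$$\|G_{l,\beta}\|_\infty\le C\bar c_\beta\times\begin{cases}b^4,&|l|\le2,\\ d^{-s/2}b^{4-4s}e^{-l^2/2+2|l|},&|l|\ge3.\end{cases}$$

Bernstein's inequality states that a bounded function with spectrum in $[-B,B]$ satisfies $\|G'\|_\infty\le B\|G\|_\infty$. So each nonzero $G_{l,\beta}(X)$, divided by its supremum norm, has bandwidth $\xi=\sigma^{-1}(|l|+1)\mathbf 1_{N(i)}$. The last two entries in the definition of $\|\xi\|_*$ are $O((|l|+1)d^{-1/4})$, and hence $\|\xi\|_*=|l|+1$.

Summing over $\beta$ by (6) and then over $l$, we bound the weight of $U$ by
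$$Ce^{3\mu}\big(b^4+d^{-s/2}b^{4-4s}e^{\mu^2/2}\big)=2Ce^{3\mu}b^4\le b^3.$$
Finally, set
$$\Phi_i=\sum_{m\ge1}\frac{F_i^{(m)}(h(\hat u))}{m!}\,U^m.$$
The coefficients are at most $L^{m+1}$ in modulus, so the weight is at most $Cb^3\le b^2$. Moreover, $q_i+\Phi_i(x^*)=F_i(h(\hat u)+U(x^*))$, which differs negligibly from $f_i(\theta)$. ∎

**Lemma B.2.** *Let $\Gamma$ have bandwidth $\xi$ with $\|\xi\|_*\le K$. Then $\Gamma-\mathcal M\Gamma$ is an expansion of weight at most $b^{1/2}e^{\mu\|\xi\|_*}$ that involves no new players. Moreover,*
$$\mathsf E\big[|\mathcal M\Gamma(Y-q)|^2\mid\mathcal F\big]\le n^{1-\varepsilon/2}.$$

*Proof.* Expand each $\partial_B\Gamma(0)$ in a Taylor series about $x$. The series converge absolutely, by the bandwidth condition, and give
$$\mathcal M\Gamma(x)=\sum_\alpha a_\alpha x^\alpha\partial^\alpha\Gamma(x),\quad\text{where}\quad\sum_\alpha a_\alpha z^\alpha=\prod_{j\notin H}(1+z_j)e^{-z_j}\prod_{j\in H}e^{-z_j}.$$
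The coefficient of $z^m$ in $(1+z)e^{-z}$ has modulus $(m-1)/m!$ for $m\ge1$. Thus $a_0=1$ and, for $z\ge0$,
$$\sum_\alpha|a_\alpha|z^\alpha\le\prod_{j\notin H}\big(1+\tfrac12z_j^2e^{z_j}\big)\prod_{j\in H}e^{z_j}.\tag{8}$$
Note that $\max_j\xi_j\le Kd^{-1/4}\to0$.

For each nonzero derivative, $\partial^\alpha\Gamma/\xi^\alpha$ has bandwidth $\xi$. By (8) with $z=b\xi$, the terms with $\alpha\ne0$ have total weight at most
$$\big(e^{Cb^2K^2+bK}-1\big)e^{\mu\|\xi\|_*}\le b^{1/2}e^{\mu\|\xi\|_*}.$$

For the second claim, we may set the coordinates in $H$ to zero, because $\mathcal M\Gamma$ does not depend on them. Then (8) gives
$$|\mathcal M\Gamma(Y-q)|^2\le\prod_{j\notin H}\big(1+(1+o(1))(Y_j-q_j)^2\xi_j^2\big).$$
For $j\notin H$, the conditional mean of $(Y_j-q_j)^2$ is at most $q_j(1-q_j)+b$. By independence, the product has conditional mean at most $e^{(1+o(1))K^2}\le n^{1-\varepsilon/2}$. ∎

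**Lemma B.3.** *We have $|\mathsf E[\psi_i\mid\mathcal F]-f_i(\theta)|\le2b\bar r+e^{-\mu K}$ and*
$$\mathsf E\bigg[\Big\|\frac1{|S|}\sum_{i\in S}g_i\big(\psi_i-\mathsf E[\psi_i\mid\mathcal F]\big)\Big\|^2\ \bigg|\ \mathcal F\bigg]\le n^{-\varepsilon/3}.$$

*Proof.* Rule 1 multiplies the weight of a term by at most $b$, and rule 3 by at most $b^{1/2}$. Hence $R_t$ has weight at most $b^{2+t/2}$, and these weights sum to at most $2b^2$.

We track the value at $x^*$ of $R_t$ plus the recorded polynomials. Lemma B.1 gives $|x_j^*-\Phi_j(x^*)|\le\bar r+1/n$. So rule 1 changes this value by at most $(\bar r+1/n)/b$ times the weight of the term. Rule 2 changes it by at most $e^{-\mu K}$ times the weight, and rule 3 leaves it unchanged. The final remainder is at most $b^{2+t_n/2}\le b^2e^{-\mu K}$.

By (3) and Lemma B.1, the bias is therefore at most
$$1/n+2b(\bar r+1/n)+3b^2e^{-\mu K}.$$
Since $e^{-\mu K}=n^{-o(1)}$, the first claim follows.

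The coefficients of the recorded polynomials have absolute sum at most $2b^2$. By Minkowski's inequality and Lemma B.2, $\operatorname{Var}(\psi_i\mid\mathcal F)\le n^{1-\varepsilon/2}$.

Given $\mathcal F$, the variable $\psi_i$ depends only on actions within $t_n+1$ links of $i$. It is thus conditionally independent of $\psi_{i'}$ for all but at most $(2Ld+1)^{2t_n+2}$ players $i'$. This number is $n^{o(1)}$, because $t_n\ln d\le C\ell_n$. Since $|S|=n^{1-o(1)}$, summing the covariances proves the second claim. ∎

**Proof of Theorem 2.1.** Let $D=\||S|^{-1}\sum_{i\in S}g_ir_i\|$. Proposition 2.1 and Assumption 2.1 give
$$D\le\bar r\le C_0\kappa/\sqrt d+C\|\theta-\theta_0\|.$$
The vector $|S|^{-1}\sum_{i\in S}g_i(Y_i-p_i)$ has second moment at most $1/|S|$. We combine this with (4), Lemma B.3 and Chebyshev's inequality. With probability tending to one, uniformly in the design, the state and $\theta$,
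$$|T_0-D|\le Cb^4,\qquad\text{and}\qquad|T_1-D|\le2b\bar r+2e^{-\mu K}\ \text{ if }\bar r\le b/2.$$
At $\theta=\theta_0$ these inequalities imply $\theta_0\in CS$, which proves (i).

Under Assumption 2.3, $D\ge\|\theta-\theta_0\|/L-C_0\kappa/\sqrt d$. If $\|\theta-\theta_0\|\ge2Lb^2$, it follows that $T_0>b^2$. Otherwise $\bar r\le b/2$, and
$$T_1\ge\frac{\|\theta-\theta_0\|}{2L}-\frac{2C_0\kappa}{\sqrt d}-2e^{-\mu K}.$$
Thus $\theta\notin CS$ whenever $\|\theta-\theta_0\|>8L(C_0\kappa/\sqrt d+e^{-\mu K})$. Since $\mu K\ge(1-8\varepsilon)\ell_n$, this proves (ii). ∎

### C. Proof of Theorem 2.2

All three cases use the same network. It has $\lfloor n/(d+2)\rfloor$ blocks. Each block consists of a clique of $d+1$ *members* and one *observer*, whose neighbors are $d$ of the members. Leftover players have $h=0$ and share the neighborhood of the first observer. Assumption 2.1(i) holds for large $L$.

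Let $\Theta=[-1/2,1/2]$, let $S$ be the set of observers, and let $g_i=1$. The parameter enters only the observers' payoffs, as an intercept. All players have the same $F$, with $F'\ge1/10$ on $[-1,1]$. Assumption 2.3 then holds in every state.

For (i) and (ii), we give each clique a fine grid of equilibria and let the observer's expected payoff oscillate along it. Write
$$\mathcal Bh(t)=\mathsf Eh(\mathrm{Bin}(d,t))\quad\text{and}\quad\tau=2\sqrt d\,(t-1/2).$$
The first lemma supplies the payoffs.

**Lemma C.1.** *(a) Let $a\to\infty$ with $a\le\ln n$, and let $\Gamma(t)$ be $\cos(a\tau)$ or $\sin(a\tau)$. There is a function $h$ such that $\mathcal Bh-\Gamma$ is negligible on $[0,1]$ and*
$$|\Delta^lh|\le d^{-l/2}e^{(1+o(1))a^2/2},\qquad0\le l\le s.$$

*(b) Let $\Gamma$ be holomorphic and uniformly bounded on a fixed disc about $1/2$, and real on the real axis, with $\Gamma(1/2)\to0$. There is a function $h$ such that $|h|\le1/2$, $|\Delta^lh|\le Cd^{-l}$ for $l\le s$, and $\mathcal Bh-\Gamma$ is negligible for $|\tau|\le2\ln^2n$. Here $C$ depends only on $s$, the disc and the bound.*

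*Proof.* Let $P$ be the Taylor polynomial of $\Gamma$ at $1/2$ of degree $D=\lfloor d^{2/3}\rfloor$. Let $h_P$ be the unique function with $\mathcal Bh_P=P$, and let $e_m$ be the $m$th elementary symmetric polynomial. For $y\in\{0,1\}^d$ and any real $t_0$,
$$h_P\Big(\sum_jy_j\Big)=\sum_{m=0}^D\frac{P^{(m)}(t_0)}{m!\binom dm}\,e_m(y_1-t_0,\dots,y_d-t_0).\tag{9}$$
Indeed, the right side is symmetric in $y$ and has mean $P(t)$ under independent Bernoulli$(t)$ coordinates.

Let $u=\sum_jy_j$ and choose $t_0=u/d$. Then $|\prod_j(1+z(y_j-t_0))|\le e^{d|z|^2/8}$ for complex $z$. Cauchy's estimate gives $|e_m|\le(ed/4m)^{m/2}$. Since $m!\binom dm\ge(d-D)^m$,
$$|h_P(u)-P(u/d)|\le\sum_{m=2}^D|P^{(m)}(u/d)|\Big(\frac{(1+o(1))e}{4md}\Big)^{m/2}.\tag{10}$$
Also, $\frac{d!}{(d-l)!}\Delta^lh_P$ corresponds in the same way to $P^{(l)}$ with $d-l$ trials. So (10) applies to it with these substitutions.

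(a) Put $B=2a\sqrt d=o(D)$. Taylor's theorem shows that $P-\Gamma$ is negligible on $[0,1]$, and that $|P^{(m)}|\le2B^m$ there for $m\le D/2$. For $m>D/2$, we have $|P^{(m)}|\le B^me^{B/2}\le((1+o(1))B)^m$. Hence
$$|\Delta^lh_P|\le C(B/d)^l\bigg(1+\sum_{m\ge2}\Big(\frac{(1+o(1))ea^2}{m}\Big)^{m/2}\bigg).$$
Each summand is at most $e^{(1+o(1))a^2/2}$, and those with $m\ge12a^2$ are at most $2^{-m}$. Take $h=h_P$.

(b) On a fixed interval about $1/2$, $P-\Gamma$ is negligible and $|P^{(m)}|\le C^{m+1}m!$. The summands in (10), and in its versions for $\Delta^lh_P$, are then at most $C(Cm/d)^{m/2}$. So for $u/d$ in a smaller fixed interval, $|h_P|\le1/2$ and $|\Delta^lh_P|\le Cd^{-l}$.

Multiply $h_P$ by a smooth cutoff in $u/d$ that is supported inside this interval and equals 1 near $1/2$. By (9) with $t_0=1/2$, we have $|h_P|\le C^D$ everywhere. By Hoeffding's inequality, the cutoff changes $\mathcal Bh_P$ by at most $C^De^{-cd}$ on the stated range, which is negligible. ∎

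Now fix $\varepsilon\in(0,1)$ and set
$$a=\sqrt{s\ln d},\qquad k=\Big\lceil\frac{\sqrt{(1+\varepsilon)\ln n}}{a}\Big\rceil,\qquad A=d^{-(1+\varepsilon)s}.$$
By (1), $k\to\infty$ and $\ln k=o(\ln d)$. Let $J=k+3$ in case (i) and $J=2k+1$ in case (ii). Define
$$v_m=A\cos(\pi m/J),\quad m\in\mathbb Z,\qquad\text{and}\qquad\gamma=\Big(\frac{A}{5J^2}\Big)^J.$$
The points $v_0,\dots,v_J$ are at least $2A/J^2$ apart. The next lemma supplies two selection rules.

**Lemma C.2.** *Let $F$ be logistic in case (ii), and a suitable distribution function with unimodal density in case (i). There are $\theta_\pm\in\Theta$ with $\theta_+-\theta_-\ge\gamma$, and sequences $w_m^\pm\in[0,2]$ with $w_m^++w_m^-\ge1$, such that*
$$w_m^+-w_m^-\qquad\text{and}\qquad w_m^+F(\theta_++v_m)-w_m^-F(\theta_-+v_m)$$
*are linear combinations of the sequences $e^{\mathrm i\pi lm/J}$ with $k<l<2J-k$.*

*Proof. Case (i).* Let $F_0(x)=1/2+x/4+x^2/16$. Let $U$ be the polynomial of degree at most $J$ such that $F=F_0+U$ satisfies
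$$F(v_m+(-1)^m\gamma)=F_0(v_m),\qquad0\le m\le J.$$
The nodes are at least $A/J^2$ apart, and the prescribed values of $U$ are at most $\gamma$ in modulus. By Lagrange's formula,
$$|U(z)|\le(J+1)\gamma(3J^2/A)^J\to0\quad\text{for }|z|\le2.$$
Thus $F$ is convex with $F'\ge1/10$ on $[-1,1]$. From that interval it extends to a distribution function that has a unimodal density and satisfies Assumption 2.1(iii).

Take $\theta_\pm=\pm\gamma$ and $w_m^\pm=1\pm(-1)^m$. The two sequences become $2(-1)^m$ and $2(-1)^mF_0(v_m)$. Their frequencies satisfy $|l-J|\le2$, as required.

*Case (ii).* We first show that real polynomials $P_1,P_2$ of degree at most $k$ satisfy
$$\max_m|P_2(v_m)|\le21(4J^2/A)^J\max_m|(P_1+P_2F)(v_m)|.\tag{11}$$
By homogeneity, it suffices to bound the left side by $21(4J^2/A)^J$ when the maximum on the right is at most 1. The function
$$E(v)=(1+e^v)(P_1+P_2F)=P_1+(P_1+P_2)e^v$$
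is then bounded by 3 at the nodes. Let $M=\max_{l\le J}J^{-l}\sup_{[-A,A]}|E^{(l)}|$.

Since $\partial^{k+1}(\partial-1)^{k+1}E=0$, we have on $[-A,A]$
$$|E^{(J+1)}|\le\big((1+1/J)^{k+1}-1\big)J^{J+1}M\le J^{J+1}M.$$
For each $l\le J$, the mean value theorem for divided differences gives a point of $[-A,A]$ at which $|E^{(l)}|\le3(J^2/A)^l$. Integrating from these points yields $M\le3(J/A)^J+2AJM$. Hence $M\le6(J/A)^J$.

The polynomial $\Pi(z)=(1-z)^{k+1}\sum_{l=0}^k\binom{k+l}{l}z^l$ equals 1 modulo $z^{k+1}$, so $\Pi(\partial)E=P_1$. It has degree $J$, and its coefficients have absolute sum at most $4^J$. Thus $|P_1|\le6(4J^2/A)^J$ on $[-A,A]$. Since $F\ge1/3$ there, (11) follows.

Now consider the subspace of $\ell^\infty(\mathbb Z/2J\mathbb Z)$ formed by the sequences $(P_1+P_2F)(v_m)$. Map such a sequence to
$$\sum_{m=0}^{2J-1}P_2(v_m)\big(F(v_m+\gamma)-F(v_m)\big).$$
By (11), this linear functional is well defined and has norm at most $42J(4/5)^J\le1$. By the Hahn–Banach theorem it is represented by a periodic sequence $\nu_m$ with $|\nu_m|\le1$. Since $v_m=v_{-m}$, we may take $\nu$ to be even.

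Set $\theta_+=\gamma$, $\theta_-=0$, $w^+=1$ and $w^-=1+\nu$. The two sequences in the lemma are even. Over a period, they are orthogonal to every polynomial in $v_m$ of degree at most $k$, and hence to $\cos(\pi lm/J)$ for $0\le l\le k$. This proves the claim. ∎

**Proof of Theorem 2.2, cases (i) and (ii).**

*Step 1: The game.* In both cases $F^{-1}$ satisfies the conditions of Lemma C.1(b). In case (i), this follows from Rouché's theorem and the uniform convergence of $F$ to $F_0$. Let $h_1,h_2,h_3$ be the functions that Lemma C.1 provides for $F^{-1}(t)$, $\sin(Ja\tau)$ and $\cos(a\tau)$, respectively. Give members the payoff function $h_1+n^{-5}h_2$, and observers the payoff function $\theta+Ah_3$.

Since $Ja\le3\sqrt{\ln n}$, the function $n^{-5}h_2$ and its first $s$ differences are at most $n^{-1/2+o(1)}$. Also, $|\Delta^l(Ah_3)|\le d^{-(s+l)/2}\le d^{-l}$ for $l\le s$. So Assumption 2.1(ii) holds.

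Let beliefs be correct. If $\mathcal B(h_1+n^{-5}h_2)(t)=F^{-1}(t)$, there is an equilibrium of the block in which each member acts with probability $t$. For $|\tau|\le2\ln^2n$, the two sides differ by $n^{-5}\sin(Ja\tau)$ plus a negligible error.

Put $\tau_m=\pi m/(Ja)$. Choose $T\in[\ln^2n,\ln^2n+1]$ midway between two consecutive grid points. By the intermediate value theorem, there is an exact equilibrium at negligible distance from each $\tau_m\in[-T,T]$. In it, the observer acts with probability $F(\theta+v_m)$, up to a negligible error. These errors change the law of all $n$ actions negligibly in total variation, so we ignore them below.

*Step 2: Two mixtures.* Under $\theta_\pm$, select equilibrium $m$ independently in each block, with probability proportional to $w_m^\pm e^{-\tau_m^2/\ln^2n}$. For $y\in\{0,1\}^{d+1}$, let
$$\Psi_y(\tau)=e^{-\tau^2/\ln^2n}\prod_{j=1}^{d+1}\frac{1+(2y_j-1)\tau/\sqrt d}{2}\quad\text{and}\quad\bar M(y)=\sum_m\Psi_y(\tau_m).$$
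Here and below, sums run over $|\tau_m|\le T$. Before normalization, the law of the members' and the observer's actions in a block is
$$M_\pm(y,1)=\sum_mw_m^\pm F(\theta_\pm+v_m)\Psi_y(\tau_m),$$
and $M_\pm(y,0)$ is the same with $1-F$ in place of $F$. We have $M_++M_-\ge c\bar M(y)$ and $\sum_y\bar M(y)\ge1$.

By Lemma C.2, $M_+-M_-$ is a linear combination, with bounded coefficients, of fewer than $2J$ sums of the form
$$\sum_me^{\mathrm ila\tau_m}\Psi_y(\tau_m)=\frac{Ja}{\pi}\oint\frac{e^{\mathrm ilaz}}{e^{2\mathrm iJaz}-1}\,\Psi_y(z)\,dz,\qquad k<l<2J-k.$$
The equality is the residue theorem on the rectangle $|\operatorname{Re}z|\le T$, $|\operatorname{Im}z|\le R$, where $R=ka$. The fraction in the integrand has modulus at most $2e^{-R^2}$ on the horizontal sides and at most 1 on the vertical sides. Directly from the definition,
$$|\Psi_y(\tau+\mathrm i\zeta)|\le\Psi_y(\tau)\,e^{(1+o(1))\zeta^2/2}\quad\text{for }|\tau|\le T.$$
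Since $R^2=(1+\varepsilon+o(1))\ln n$, we obtain
$$|M_+-M_-|\le n^{-(1+\varepsilon)/2+o(1)}\int_{-T}^T\Psi_y(\tau)\,d\tau+n^2\big(\Psi_y(T)+\Psi_y(-T)\big).$$

On $[-T,T]$ we have $(\ln\Psi_y)''\ge-2$. Between adjacent grid points, $\Psi_y$ is therefore at most twice the larger of its two grid values. So the integral between the extreme grid points is at most $C\bar M(y)$.

The two end intervals and the boundary terms have a negligible sum over $y$, because $\sum_y\Psi_y(\tau)=e^{-\tau^2/\ln^2n}$. Hence
$$|M_+-M_-|\le n^{-1/2-\varepsilon/3}\bar M(y)+\epsilon(y),$$
where $\epsilon(y)\ge0$ and $\sum_y\epsilon(y)$ is negligible.

*Step 3: Indistinguishability.* The quantity $(\sqrt{M_+}-\sqrt{M_-})^2$ is at most $(M_+-M_-)^2/(M_++M_-)$ and at most $|M_+-M_-|$. We use the first bound where the $\bar M$ term dominates and the second elsewhere. This gives
$$\sum\big(\sqrt{M_+}-\sqrt{M_-}\big)^2\le Cn^{-1-2\varepsilon/3}\sum_y\bar M(y).$$
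For nonzero vectors,
$$\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\max(\|x\|,\|x'\|)}.$$
So the normalized block laws have squared Hellinger distance $O(n^{-1-2\varepsilon/3})$. There are fewer than $n$ independent blocks. The two laws of the whole action profile are therefore at total variation distance $o(1)$.

Each law is a mixture over equilibria of the whole game. A valid region covers $\theta_-$ with probability at least $1-\alpha-o(1)$ under the mixture for $\theta_-$, and hence under the mixture for $\theta_+$. It must then do so at some equilibrium for $\theta_+$. Finally,
$$\ln(1/\gamma)=(1+o(1))(1+\varepsilon)Ja^2=(1+o(1))(1+\varepsilon)^{3/2}\,\frac Jk\,\ell_n,$$
where $J/k\to1$ in case (i) and $J/k\to2$ in case (ii). Since $\varepsilon$ can be taken arbitrarily small, both cases follow. ∎

**Proof of Theorem 2.2, case (iii).** Let $F$ be logistic. Give members $h=0$ and observers $h_\theta(u)=\theta+u/d-1/2$. We compare two states.

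In the first, $\theta_0=0$ and beliefs are correct. In the second, $\theta_0=-\gamma_n$, and each observer believes that each neighbor's shock has density $1+2\gamma_n\operatorname{sign}(\eta_j)$ relative to its true law. All other beliefs are correct.

The $\chi^2$ divergence of an observer's belief from the truth is $(1+4\gamma_n^2)^d-1\le2\kappa^2\rho^2$. Hence $\delta_i(\rho)\le\kappa\rho$, and Assumption 2.2 holds. In both states, it is an equilibrium for every player to act exactly when $\eta_i>0$. The two states generate the same distribution of the data, and the claim follows. ∎
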